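# On the twisted comb constraints for the STSP: a five-node proof of distinctness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The twisted comb constraints are domino-parity inequalities for the Symmetric Travelling Salesman Problem (STSP). Boyd, Cockburn and Vella proved that none of them is equivalent to a binested inequality, using the tight triangular normal form and a configuration of twelve nodes. We prove this theorem from one four-point identity applied to five nodes, with no normal form. The proof covers every non-negative combination of cuts taken from two nested families.

We also give an elementary proof of their accompanying characterization: a domino-parity constraint with at least three dominoes, exactly one of them non-regular, induces a facet if and only if it is a twisted comb constraint or is equivalent to a comb constraint.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes. The *Symmetric Travelling Salesman Problem* asks for a cheapest Hamilton cycle, or *tour*, of $K_n$. The incidence vectors of the tours have as their convex hull the polytope $STSP(n)$, whose facets supply cutting planes for the problem.

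Every tour satisfies the *degree equations*, which say that it has two edges at each node. One facet can therefore be written in many ways. Two inequalities are *equivalent* if one is a positive multiple of the other plus a linear combination of degree equations. These equations describe the affine hull of $STSP(n)$ [7], so two facet-inducing inequalities are equivalent exactly when they induce the same facet.

Letchford [8] generalized the comb constraints to the domino-parity (DP) constraints. Boyd and Cockburn [2] singled out the twisted comb constraints among them and showed that they induce facets. Boyd, Cockburn and Vella [3, Theorem 5.6] then proved that these facets lie outside Naddef's binested family [9], which contains the comb, clique tree, path and hyperstar inequalities. One twisted comb had been treated earlier by Caprara, Fischetti and Letchford [5].

Our main purpose is to simplify the proof of this distinctness theorem. The proof in [3] puts the constraint in tight triangular form and invokes the uniqueness of that form [11]. It then establishes results on tight triangles and tight squares, and uses them to follow a handle around twelve nodes. We instead compare the three ways of pairing off four nodes. The degree equations cancel in this comparison, and two such comparisons give a contradiction.

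The idea comes from the split decomposition theory of Bandelt and Dress [1]. In their language, two nested families form a weakly compatible split system, Lemma 3.1 computes isolation indices on four points, and our five nodes carry their split-prime metric $K_{2,3}$, with some cuts added. No result of that theory is assumed here.

The paper [3] also characterizes the facet-inducing DP-constraints with one non-regular domino. For more general DP-constraints, Naddef [10] gave necessary conditions for inducing a facet, and Naddef and Wild [13] proved that the resulting domino inequalities do induce facets. We include a direct proof of the characterization in [3], which quotes only the classical theorem that combs induce facets. Our claim of simplification concerns the distinctness theorem; we have not compared this second proof with the earlier facet proofs.

Section 2 describes the constraints. Section 3 proves distinctness. Section 4 proves the characterization and is not needed for Section 3.

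We finish with some notation. For $S\subseteq V$, the set $\delta(S)$ consists of the edges with one end in $S$, and $\gamma(S)$ of those with two. The *shores* of $\delta(S)$ are $S$ and $V\setminus S$. For disjoint $S,S'$, the edges between them form $E(S:S')$. We write $x(F)=\sum_{e\in F}x_e$ and use $\Delta$ for symmetric difference. In linear combinations, an edge set stands for its incidence vector.

## 2 The DP-constraints

The following definitions are those of [3] and [8].

**Definition** A *domino* is a set $D_i=A_i\cup B_i\neq V$, where $A_i$ and $B_i$ are disjoint and non-empty. Its *compartments* are $A_i$, $B_i$ and $V\setminus D_i$, and its *semicut* is $E(A_i:B_i)$. A *domino-comb* is given by dominoes $D_1,\dots,D_p$ with $p$ odd, a node set $H$ and an edge set $F$ such that
$$\delta(H)=F\,\Delta\,E(A_1:B_1)\,\Delta\cdots\Delta\,E(A_p:B_p).$$
Its *DP-constraint* is
$$cx:=\sum_{i=1}^p x(\delta(D_i))+\sum_{i=1}^p x(E(A_i:B_i))+x(F)\ \ge\ 3p+1. \tag{1}$$

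A *comb constraint* is an inequality $\sum_{i=1}^p x(\delta(D_i))+x(\delta(H))\ge 3p+1$ in which $p\ge3$ is odd and the $D_i$ are disjoint sets, each meeting both shores of $\delta(H)$.

**Definition** A domino is *regular* if its semicut lies in $\delta(H)$ and contains no edge joining two compartments of another domino. A *twisted comb* is a domino-comb in which $D_1,\dots,D_{p-1}$ are regular and each compartment of the remaining, non-regular, domino $D_p$ contains at least two of them.

Throughout the paper, $D_1,\dots,D_{p-1}$ are regular. We call them the *teeth*, and we call $A_i,B_i$ the *halves* of the tooth $D_i$. The semicut of a tooth connects all its nodes, so the tooth lies in a single compartment of every other domino. In particular the teeth are disjoint, since two intersecting teeth would each lie in a half of the other. From now on, "compartment" means one of the compartments $A=A_p$, $B=B_p$, $C=V\setminus D_p$.

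Call the nodes of $V^+=H\,\Delta\,C$ *positive* and all others *negative*. Let $M$ be the union of the semicuts of the teeth, and let $J$ be the set of edges between different compartments. Since $J=E(A:B)\,\Delta\,\delta(C)$, we have
$$\delta(V^+)=F\,\Delta\,M\,\Delta\,J,\qquad c=\sum_{i<p}\delta(D_i)+M+J+F. \tag{2}$$
Regularity gives $M\subseteq\delta(V^+)$, so each tooth has one positive and one negative half. We can now read off $F$ from (2):

- No edge inside a tooth is in $F$.
- Any other edge inside a compartment is in $F$ exactly when its ends have opposite signs.
- An edge between compartments is in $F$ exactly when its ends have the same sign.

This description is symmetric in $A$, $B$ and $C$. It gives
$$c_{uv}=\begin{cases}1&\text{if $u,v$ lie in opposite halves of one tooth,}\\ 3&\text{if $u,v$ lie in teeth of different compartments and have opposite signs,}\\ 4&\text{if $u,v$ lie in teeth of different compartments and have the same sign.}\end{cases} \tag{3}$$

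## 3 Distinctness from the binested inequalities

**Definition** A family of sets is *nested* if any two members are disjoint or comparable by inclusion. An inequality is of *binested type* if it has the form
$$\sum_{S\in\mathcal H}\alpha_S\,x(\delta(S))+\sum_{S\in\mathcal T}\beta_S\,x(\delta(S))\ \ge\ \zeta, \tag{4}$$
where $\mathcal H$ and $\mathcal T$ are nested and the *multiplicities* $\alpha_S,\beta_S$ are positive reals.

Every binested inequality [9] has this form. We will not need the further conditions in its definition.

Four distinct nodes $s,t,u,v$ have three *pairings*, namely $st|uv$, $su|tv$ and $sv|tu$. The *cost* of $st|uv$ is $c_{st}+c_{uv}$. A set $S$ *realizes* $st|uv$ if $s,t$ lie on one shore of $\delta(S)$ and $u,v$ on the other.

**Lemma 3.1** *Suppose that (1) is equivalent to (4). A pairing of four nodes is realized by a member of $\mathcal H\cup\mathcal T$ if and only if another pairing of the same nodes has greater cost.*

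**Proof** After scaling, the coefficients of (4) are $d_{uv}=c_{uv}+\lambda_u+\lambda_v$ for some $\lambda\in\mathbf R^V$. Let $w(st|uv)$ be the total multiplicity of the sets realizing $st|uv$. Then
$$2w(st|uv)-2w(su|tv)=(d_{su}+d_{tv})-(d_{st}+d_{uv})=(c_{su}+c_{tv})-(c_{st}+c_{uv}).$$
For the first equality, a single cut contributes $2$ to the middle expression if it realizes $st|uv$, $-2$ if it realizes $su|tv$, and $0$ otherwise. In the second, the $\lambda$'s cancel. So the pairings of greatest cost are those with the smallest value of $w$.

This smallest value is $0$. Two sets realizing different pairings each contain two of the four nodes and share exactly one, so they are neither disjoint nor comparable. Each nested family therefore realizes at most one of the three pairings. □

**Theorem 3.2** *If each of $A$, $B$ and $C$ contains a tooth, then (1) is not equivalent to an inequality of binested type. In particular, no twisted comb constraint is equivalent to a binested inequality.*

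**Proof** Suppose that (1) is equivalent to (4). Choose $a,a'$ in a tooth of $A$, $b,b'$ in a tooth of $B$, and $z$ in a tooth of $C$, with $a,b,z$ positive and $a',b'$ negative.

By (3), the pairings
$$ab'|a'b,\qquad ab|a'b',\qquad aa'|bb'$$
have costs $6$, $8$ and $2$. By Lemma 3.1, some $S\in\mathcal H\cup\mathcal T$ realizes $ab'|a'b$. The node $z$ lies on the shore of $a$ or on that of $b$, and by symmetry we may assume the former. Then $S$ realizes $az|a'b$. But the pairings
$$az|a'b,\qquad ab|a'z,\qquad aa'|bz$$
have costs $7$, $7$ and $5$, which contradicts Lemma 3.1. □

**Corollary 3.3** *No twisted comb constraint is equivalent to a subtour elimination constraint $x(\delta(S))\ge2$, or to a bound $x_{uv}\le1$ or $x_{uv}\ge0$.*

**Proof** The first is of binested type, and the second is equivalent to $x(\delta(\{u,v\}))\ge2$. For an inequality equivalent to the third, the pairings of any four nodes have at most two different costs, whereas we found $6$, $8$ and $2$. □

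**Remark** After their theorem, the authors of [3] briefly exclude three more families by quoting known facts. Those comparisons need no simplification, but we record how they follow in our notation.

A vector $c$ is *tight triangular* if, for each node $v$, the minimum of $c_{uv}+c_{vt}-c_{ut}$ over distinct $u,t\ne v$ is $0$. Adding $\lambda\,\delta(v)$ moves this minimum by $2\lambda$ and leaves the others unchanged, so the form is unique up to scaling.

Divide each compartment by sign into two *classes*. The coefficient of $uv$ in $M+J+F$ is the distance between the classes of $u$ and $v$ in the graph $K_{3,3}$ that joins positive to negative classes. By (2), $c$ therefore satisfies the triangle inequality. For a twisted comb, equality occurs at every $v$. If $v$ is in a tooth, take $u$ in the other half and $t$ in the class of $v$ in another tooth. Otherwise take $u,t$ in the class of $v$ in two different teeth. So $c$ is tight triangular, with smallest positive coefficient $1$ and largest $4$.

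The corresponding ratio is at most $3$ for the chain constraints, whose positive tight triangular coefficients lie in $\{1,2,3\}$ ([6], as quoted in [3]). It is less than $3$ for the simple crown constraint on $4k$ nodes, $k\ge2$, whose tight triangular coefficients range from $2k-2$ to $6k-7$ [12]. Finally, ladder constraints have Chvátal rank $2$ [4], while DP-constraints have rank at most $1$ [8].

## 4 Facets from domino-combs with one non-regular domino

In this section $p\ge3$, so there are at least two teeth. A tour is *tight* if it satisfies (1) with equality, and an edge is *good* if it is not in $F$.

Let $\mathcal S$ be the list of the teeth, their halves and the three compartments, $3p$ sets in all. A *visit* to a set is a maximal subpath inside it. The *excess* of a tour is its number of $F$-edges plus, for each member of $\mathcal S$, the number of visits after the first.

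Part (a) below restates Letchford's parity argument and Proposition 4.1 of [3].

**Proposition 4.1**

*(a) Every tour has odd excess. A tour is tight if and only if its excess is $1$, or equivalently at most $2$.*

*(b) For each tooth $T$, some tour that is not tight visits $T$ once.*

**Proof** From (1) we have
$$c=\tfrac12\sum_{S\in\mathcal S}\delta(S)+F, \tag{5}$$
so $cx$ equals $3p$ plus the excess of the tour $x$. A tour meets every cut in an even number of edges, so $cx$ is even by (2). Since $p$ is odd, (a) follows.

For (b), take a Hamilton path of $T$ with ends of opposite signs. Join its ends by $F$-edges to the two halves of another tooth, and extend the result to a tour. □

### 4.1 Necessity

**Proposition 4.2** *If (1) induces a facet, then it is a twisted comb constraint or a comb constraint.*

**Proof** We use twice the fact that a facet contained in a proper face equals that face.

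Let $T$ be any tooth. By Proposition 4.1(b), the facet is not the proper face $x(\delta(T))=2$. So some tight tour visits $T$ twice. This tour has only good edges and visits every other member of $\mathcal S$ once. Inside a compartment it can therefore change sign only on the semicut of a tooth other than $T$. It follows that the compartment of $T$ contains a second tooth, and that a compartment without teeth has nodes of only one sign.

If all three compartments contain teeth, we thus have a twisted comb.

Suppose that two compartments, say $A$ and $B$, have no teeth. The tour above joins them by a good edge, so they have opposite signs. By (2), $\delta(V^+\Delta\,C)$ is then the disjoint union of $F$, $M$ and $E(A:B)$. Hence (1) is the comb constraint for the set $V^+\Delta\,C$ and the sets $D_1,\dots,D_{p-1},A\cup B$.

Suppose finally that only $A$ has no teeth. A tight tour with an $F$-edge between $B$ and $C$ has no other excess. It passes from $A$ into $B$ by a good edge, and then changes sign exactly once for each tooth of $B$. So the sign of the ends of its $F$-edge is the same for all such tours. There are at least two $F$-edges $e,e'$ between $B$ and $C$ with ends of the other sign, and no tight tour uses either. The facet then lies in both of the distinct proper faces $x_e=0$ and $x_{e'}=0$, which is impossible. □

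### 4.2 Sufficiency

Fix a twisted comb. A node is *free* if it lies in no tooth, and a *block* is a tooth or a single free node. A *class* consists of the nodes of one sign in one compartment, so it contains at least two halves. For a class $K$, let $N(K)$ be the union of the two classes of opposite sign in the other compartments. The good edges from $K$ to other compartments are those ending in $N(K)$.

To *traverse* a tooth is to run through one half and then the other. For a compartment $X$, an *$X$-path* is a Hamilton path of $X$. The excess of a path is counted as for a tour.

**Lemma 4.3**

*(a) A path in $X$ whose node set is a union of blocks can be continued from its last node to an $X$-path, adding at most $1$ to its excess. Nothing is added if some tooth of $X$ is unused, or if all free nodes of $X$ are used.*

*(b) An $X$-path of excess at most $1$ lies in a tight tour. We may prescribe good edges from its two ends to the other compartments, one to each.*

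*(c) Every edge between different blocks lies in a tight tour that visits each member of $\mathcal S$ once.*

**Proof** (a) Append the unused free nodes of the current class, an unused tooth if there is one, the remaining free nodes, and the remaining teeth. Enter each tooth by a good edge and traverse it. An $F$-edge is needed only to reach the second group of free nodes when no tooth is unused.

(b) By (a), each node of a compartment $Y$ starts a $Y$-path of excess $0$. Attach two such paths by the prescribed edges and close the cycle. The excess is at most $2$, so the tour is tight.

(c) Start with a path through the two blocks that uses the given edge and traverses each tooth among them. If the blocks lie in different compartments, continue both ends by (a), and pass by a good edge to a path of excess $0$ through the third compartment. Closing the cycle gives excess at most $2$.

If the blocks lie in one compartment, (a) and (b) apply directly unless the edge is an $F$-edge between two teeth. In that case the ends of the path have opposite signs. Attach all free nodes of the compartment at these ends using good edges, and then apply (a) and (b). □

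**Proposition 4.4** (Boyd and Cockburn [2]) *Every twisted comb constraint induces a facet of $STSP(n)$.*

**Proof** By Proposition 4.1, the constraint is valid and induces a proper face. Let $fx$ be constant on the tight tours. We must show that $f$ is a linear combination of $c$ and the degree vectors $\delta(v)$.

**Step 1: Two nodes of one class.** Let $u,u'$ be distinct nodes of a class $K\subset X$, and put $g(z)=f_{uz}-f_{u'z}$. We claim that $g$ is constant

(i) on $V\setminus\{u,u'\}$, if $u,u'$ lie in one half;

(ii) on the nodes of $K\cup N(K)$ outside the blocks of $u$ and $u'$, otherwise.

Observe that $g(z)=g(z')$ whenever a tight tour contains $z,u,\dots,u',z'$ and stays tight when $u,\dots,u'$ is reversed.

For (i), let $T$ be the tooth of $u$, and take any $z\notin T$ and $z'\in T\setminus\{u,u'\}$. Apply Lemma 4.3(c) to $zu$. Permuting nodes within halves preserves tightness, so we may assume that the tour contains $z,u,\dots,u',z'$ with $u,\dots,u'$ inside one half. The reversal is another such permutation, and (i) follows.

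For (ii), take any $z\in N(K)$. If $K$ meets a third block, let $z'$ be any node of $K$ outside the blocks of $u,u'$. Otherwise let $z'$ be any node of $N(K)$ outside the compartment of $z$. It suffices to prove $g(z)=g(z')$. Up to exchanging $u$ and $u'$, one of the following defines a path $Q$ from $u$ to $u'$.

- If both are free, $Q$ is the edge $uu'$.
- If both are in teeth, $Q$ traverses the tooth of $u$, runs through the free nodes of $X\setminus K$, and traverses the tooth of $u'$.
- If only $u$ is free, $Q$ runs through all free nodes of $X$ other than $z'$, taking those of $K$ first, and then traverses the tooth of $u'$.

The excess of $Q$ is $0$ in the first two cases and $1$ in the third.

If $z'\in K$, continue to $z'$ and through its block. In the third case all free nodes are now used, so in every case Lemma 4.3(a) gives an $X$-path of excess at most $1$. If $z'\notin K$, then $K$ consists of two halves and $Q$ is already an $X$-path. Either way, Lemma 4.3(b) gives a tight tour containing $z,Q,z'$. Reversing $Q$ replaces two good edges by good edges and changes no number of visits. This proves (ii).

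**Step 2: Normalization.** For each class $K$, fix $z_K\in N(K)$ and put $\lambda_u=f_{uz_K}$ for $u\in K$. Subtract $\sum_u\lambda_u\delta(u)$ from $f$. All the constants in Step 1 become $0$. By changing one end of an edge at a time, we see that $f$ is now constant on each of the following sets:

- the edges inside a given half;
- the semicut of a given tooth;
- $E(K:K')$, for given classes $K$ and $K'\subset N(K)$;
- the edges inside a given class $K$ that join different blocks.

Subtracting a multiple of $\sum_{u\in K}\delta(u)$ for each $K$, we make the constants of the last kind $0$.

**Step 3: Good edges between compartments.** Order the compartments cyclically as $A,B,C$. A good edge from $Y$ to the next compartment has $f$-value $h_Y^+$ or $h_Y^-$, according to the sign of its end in $Y$. We show that $h_Y^+=h_Y^-$.

Let $T,T'$ be teeth of a compartment $X$, and let $K$ be either class of $X$. Using only good edges, run through
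$$\text{the free nodes of }K,\quad T\cap K,\quad T',\quad T\setminus K,\quad\text{the other free nodes of }X,\quad\text{the other teeth of }X,$$
traversing all teeth except $T$. This $X$-path has excess $1$. It extends to a tight tour that follows the cyclic order and has no further excess. Let $s_Y=\pm1$ be the sign of the last node of this tour in $Y$.

Choosing the other class as $K$ reverses all three signs $s_Y$. By Step 2, it does not change the total $f$-value of the tour's edges inside compartments. Hence
$$s_A(h_A^+-h_A^-)+s_B(h_B^+-h_B^-)+s_C(h_C^+-h_C^-)=0.$$
Use this once with $X=A$ and once with $X=B$, choosing $K$ each time so that $s_C=1$. The two tours enter $A$ with the same sign. Their numbers of sign changes differ by one inside $A$ and by one inside $B$. So they have opposite $s_A$ and equal $s_B$, and subtraction gives $h_A^+=h_A^-$. The same argument applies to $B$ and $C$.

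**Step 4: Conclusion.** We have the identities
$$2\gamma(S)=\sum_{v\in S}\delta(v)-\delta(S),\qquad 2E(S:S')=\delta(S)+\delta(S')-\delta(S\cup S').$$
By Steps 2 and 3, after subtracting degree vectors, $f$ therefore agrees on the good edges with $\frac12\sum_{S\in\mathcal S}\alpha_S\delta(S)$ for some reals $\alpha_S$.

Every $S\in\mathcal S$ with $|S|\ge2$ is visited twice by some tight tour:

- For a tooth, use Step 3.
- For a half $S$ of a tooth $T$, run through one node of $S$, then $T\setminus S$, then the rest of $S$. Apply Lemma 4.3(a) and (b).
- For a compartment, run through one of its teeth together with all its free nodes, then a second compartment, then the remaining teeth of $S$, then the third compartment. These four pieces can be chosen with excess $0$ and joined by good edges. Closing the cycle gives excess at most $2$.

Such a tour has only good edges, and its $f$-value is $\alpha_S+\sum_{S'\in\mathcal S}\alpha_{S'}$. So these $\alpha_S$ have a common value $\alpha$. Adding degree vectors, we make $\alpha_S=\alpha$ for the singletons too.

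By (5), $f-\alpha c$ now vanishes on the good edges, so its constant value on the tight tours is $0$. By Lemma 4.3(c), every $F$-edge is the only $F$-edge of some tight tour. Hence $f-\alpha c$ vanishes on $F$ as well. □

**Theorem 4.5** *A DP-constraint with $p\ge3$ dominoes, exactly one of them non-regular, induces a facet of $STSP(n)$ if and only if it is a twisted comb constraint or is equivalent to a comb constraint.*

**Proof** Combine Propositions 4.2 and 4.4 with the theorem of Grötschel and Padberg [7] that every comb constraint induces a facet of $STSP(n)$. □

**Remark** The case $p=1$ gives nothing beyond the subtour elimination and non-negativity constraints. If at least four classes are non-empty, then $cx\ge4$ follows from $c\ge\frac12\sum_K\delta(K)$. If only three are, then two of them, $K$ and $K'$, have the same sign, and it follows from $c\ge\delta(K)+\delta(K')$.
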